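# POLYLOGARITHMICALLY MANY NEWTON SYSTEMS FOR NEAREST POINTS AND CONVEX QUADRATIC PROGRAMS WITH FIXED GAUSSIAN NOISE AND BOUNDED SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study convex quadratic programs with $n$ variables and $m$ constraints, where $m$ and $n$ are of the same order and $N=m+n$. The constraint matrix and the Hessian are arbitrary, of norm at most 1. The constraint matrix, costs and right hand sides receive Gaussian noise of a fixed relative size. The Hessian is not perturbed and may be zero. We give an exterior penalty algorithm that solves $(\log N)^{O(1)}$ Newton systems. Outside an event of probability $O(N^{-2})$, it finds the exact optimum whenever the perturbed problem has a primal-dual solution whose root mean square entry is below a fixed bound. The same holds for nearest points in perturbed simplicial cones. The constants depend on the noise level, the solution bound and the ratio $m/n$, and are very large. Earlier smoothed bounds for Newton-type methods grow like $\sqrt N$.

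**Key words:** Exterior penalty methods, convex quadratic programs, nearest point problems, smoothed analysis, Newton systems.

## 1 Introduction

Our subject is the convex quadratic program

$$\text{minimize } c^Tx+\tfrac12x^TDx\quad\text{subject to } Ax\ge b,\ x\ge0,\tag{1}$$

where $A$ is $m\times n$ and $D$ is symmetric and positive semidefinite (PSD). It includes linear programming ($D=0$) and nearest point problems in polyhedra ($D=I$). Put $N=m+n$.

Interior point methods need $O(\sqrt N)$ Newton steps per digit [9, 13], or about $\sqrt{\operatorname{rank}A}$ for linear programs [10]. Al-Sultan and Murty [1] proposed exterior penalty methods for nearest points and for (1). On random simplicial cones they observed about six iterations in every dimension tested, up to 1500. This raises the question whether an almost dimension-free count is a general phenomenon.

The rigorous probabilistic bounds known to us keep the factor $\sqrt N$. They are $O(\sqrt N\log N)$ for random linear programs [18], and $O(\sqrt N\log(N/\sigma))$ for arbitrary linear programs with Gaussian noise of size $\sigma$ [6, 15]. Smaller counts were predicted heuristically in [11]. Perturbations that add curvature are studied in [3]. Noise does not give a small number of matrix-vector products, even for linear equations [5].

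We prove that noise of any fixed relative size replaces $\sqrt N$ by a power of $\log N$. This holds for arbitrary data with $\|A\|,\|D\|\le1$ before perturbation, provided $m$ and $n$ are comparable and the perturbed problem has a primal-dual solution of norm $O(\sqrt N)$ (Theorem 2). Theorem 4 is the corresponding result for simplicial cones.

The noise does not make a linear program well conditioned. On the contrary, we show that it forces the optimal basis to have many small singular values at almost every scale (Theorem 3). Their singular vectors are spread out, and together they act as curvature on every small set of coordinates.

The result concerns dependence on dimension only. Our constants are not polynomial in $1/\sigma$, so the bounds of [6, 15] remain better for vanishing noise. The exponent of the logarithm is large. The algorithm uses the quadratic penalty of [1], but adds multipliers and a short interior point finish.

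Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. We write $z=z_+-z_-$ for the positive and negative parts of a vector. Subvectors and submatrices are denoted by $z_S$ and $M_{ST}$, and $\operatorname{sym}M=(M+M^T)/2$. A square matrix is PSD if its symmetric part is.

## 2 An Exterior Penalty Algorithm

The optimality conditions for (1) form the linear complementarity problem (LCP)

$$v=Mu+q,\qquad u,v\ge0,\qquad u^Tv=0,\tag{2}$$

$$u=\binom xy,\qquad M=\begin{pmatrix}D&-A^T\\A&0\end{pmatrix},\qquad q=\binom c{-b}.$$

In this section $M$ may be any PSD matrix of order $N$. For such matrices a feasible LCP is solvable, the solution set is convex, and a positive definite $M$ gives exactly one solution [4]. A *complementary pair* is a pair $u,v\ge0$ with $u^Tv=0$. Its *residual* is $r=v-Mu-q$. Any two complementary pairs satisfy $(u-u')^T(v-v')\le0$.

### The Classical Method of Multipliers

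Given $\bar u=(\bar x,\bar y)$ and a penalty parameter $\mu>0$, Rockafellar's method [14] minimizes

$$c^Tx+\tfrac12x^TDx+\tfrac\mu2\|x-\bar x\|^2+\tfrac1{2\mu}\|(b-Ax+\mu\bar y)_+\|^2\quad\text{over }x\ge0.$$

Let $(\bar u,\bar v)$ be a complementary pair with residual $\bar r$, and consider the LCPs

$$v=Mu+q+\mu(u-\bar u)+(1-t)\bar r,\qquad0\le t\le1.\tag{3}$$

The solution at $t=0$ is $(\bar u,\bar v)$. The solution at $t=1$ gives the minimizer above.

Let $B=\{j:\bar u_j>0\}$. For $p\in\mathbf R^N$, solve the linear equations (3) with $v_j=p_j$ on $B$ and $u_j=p_j$ off $B$. Let $w(p,t)$ be the vector of remaining variables, namely $u_j$ on $B$ and $v_j$ off $B$. Computing it takes one solve with $M_{BB}+\mu I$, the primal-dual Newton matrix of the penalty problem on the piece $B$. We obtain the solution of the LCP (3) exactly when $(p,w(p,t))$ is a complementary pair.

### The Algorithm

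**Initialization** Select an integer $L$. Put $K=L^5$, $T=4LK^3$, $\mu=1$ and $\bar u=\bar v=0$.

**General step** (performed while $\mu\ge2/N$) Compute $B$ and $\bar r$, factor $M_{BB}+\mu I$, and put $p=0$. For $i=1,\dots,2T$ do

$$p\leftarrow\big(p-w(p,t_i)/K\big)_+,\qquad t_i=\min\{1,i/T\}.$$

Let $(u,v)$ correspond to the last $p$ at $t=1$. Put $\bar z=u-v$, $\bar u=\bar z_+$ and $\bar v=\bar z_-$. Halve $\mu$.

**Final step** Let $F=\{j:|\bar z_j|\le L^4/N\}$ and $f=|F|$. For $j\notin F$, fix $v_j=0$ if $\bar z_j>0$, and $u_j=0$ otherwise. Start at $t=1$ from $u_j=v_j=\rho=N^2$ on $F$ and $u_j=v_j=0$ off $F$, and let $r^0=v-Mu-q$ at this point. If $f>0$, repeatedly multiply $t$ by $1-1/(Lf^{3/2})$ and take one Newton step for

$$v=Mu+q+tr^0,\qquad u_jv_j=t\rho^2\quad(j\in F),\tag{4}$$

until $t\rho^2\le N^{-9}$. Return the complementary basic solution in which $u_j$ is basic for the $j\notin F$ with $\bar z_j>0$ and the $j\in F$ with $u_j>v_j$. Give up if $f>2L^5$ or if a system is singular.

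There are at most $\log_2N$ general steps, each with one factorization. For $L\ge\log N$ the algorithm solves $O(L^{17})$ *Newton systems*. By this we mean systems whose matrix is a principal submatrix of $M$ plus a nonnegative diagonal matrix.

### Convergence Results

Fix $R\ge1$. Let $L$ exceed a suitable absolute constant, with $\max\{R,\log N\}\le L\le N$. Suppose (2) has a solution $(u^*,v^*)$, and put $z^*=u^*-v^*$ and $J=\{j:z_j^*>0\}$. Call (2) *$L$-regular* if the following hold.

**(R1)** $\|M\|\le4$, $M_{JJ}$ is nonsingular, $\|z^*\|\le R\sqrt N$, and $\min_j|z_j^*|\ge N^{-3}$.

**(R2)** For all $t\ge1/N$, at most $LtN$ indices have $|z_j^*|\le t$.

**(R3)** For all $\delta\ge1/N$, all sets $W$ with $|W|\le\delta N$, and all $\Delta$ supported on $J\cup W$,

$$\|\Delta_W\|^2+\|(M\Delta)_W\|^2\le L\big(\delta\|\Delta\|^2+\Delta^TM\Delta+\delta^{-1}\|(M\Delta)_{J\setminus W}\|^2\big).$$

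**(R4)** For $L/N\le\theta\le8R$, every complementary pair with $\|u-u^*\|\le\theta\sqrt N$ and $\|r\|\le\theta^2\sqrt N/L$ satisfies $\|u-u^*\|\le\theta\sqrt N/4$.

These properties persist when $L$ is increased.

**Lemma 1:** Assume (R2) and (R3), and let $1/N\le\theta\le L$. Let $(u,v)$ be a complementary pair with $\|u-u^*\|\le6\theta\sqrt N$ and $\|r\|\le\theta^2\sqrt N$. Put $z=u-v$ and $Z=\{j:z_j\operatorname{sign}z_j^*\le\theta\}$. Then $|Z|\le L^2\theta N$, and every $W\supset Z$ satisfies

$$\|(z-z^*)_W\|^2\le132L\theta^2\max\{|W|,\theta N\}.\tag{5}$$

**Proof:** Let $\Delta=u-u^*$ and $\delta=\max\{|W|/N,\theta\}$. Then $\Delta$ is supported on $J\cup W$, $(M\Delta)_{J\setminus W}=-r_{J\setminus W}$, and $\Delta^TM\Delta\le\|\Delta\|\|r\|$. So the right side of (R3) is at most $43L\delta\theta^2N$. Since $z-z^*=\Delta-M\Delta-r$ and $\|r\|^2\le L\delta\theta^2N$, we get (5).

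If $|Z|>\theta N$, take $W=Z$. At least half of the $j\in Z$ have $|z_j-z_j^*|\le\sqrt{264L}\,\theta$, and hence $|z_j^*|\le18\sqrt L\,\theta$. By (R2), $|Z|\le36L^{3/2}\theta N\le L^2\theta N$. ∎

The next proof keeps the iterates sparse along a homotopy, an idea used for sparse least squares in [17].

**Lemma 2:** Suppose (2) is $L$-regular. Initially and after each general step, with $\theta=L\mu$,

$$\|\bar u-u^*\|\le\theta\sqrt N,\qquad\|\bar r\|\le5\mu\theta\sqrt N.\tag{6}$$

**Proof:** Initially (6) follows from (R1). Assume it at the start of a general step. Let $u(t),v(t)$ solve the LCP (3), with corresponding vectors $p(t),w(t)$. Comparison with $(u^*,v^*)$ gives

$$\|u(t)-u^*\|\le\|\bar u-u^*\|+\|\bar r\|/\mu\le6\theta\sqrt N.$$

The residual of this pair is at most $12\mu\theta\sqrt N\le\theta^2\sqrt N$ in norm. So its set $Z(t)$ in Lemma 1 has at most $k=L^3\mu N$ elements. The sets $B$ and $J$ agree off $Z(0)$. Off $Z(0)\cup Z(t)$ we have $p_j(t)=0$ and $w_j(t)>\theta$.

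Let $W\supset Z(0)$ with $|W|\le8k$. For fixed $t$, change $p$ by a vector $\Delta p$ supported on $W$. Then $\Delta u$ is supported on $J\cup W$, and $\Delta v=(M+\mu I)\Delta u$ vanishes on $J\setminus W$. By (R3) with $\delta=8L^3\mu$,

$$\|\Delta p\|^2+\|\Delta w_W\|^2\le27L^4\Delta u^T\Delta v\le K\Delta p^T\Delta w.\tag{7}$$

Expanding the square now gives

$$\|(\Delta p-\Delta w/K)_W\|\le(1-K^{-2})\|\Delta p\|.\tag{8}$$

Next let $|t-t'|\le1/T$, $\Delta=u(t)-u(t')$ and $\phi=\|\bar r\|/T$. Comparing the two pairs gives $\|\Delta\|\le\phi/\mu$ and $\Delta^TM\Delta\le\phi^2/\mu$. With $W=Z(0)\cup Z(t)\cup Z(t')$ we also have $\|(M\Delta)_{J\setminus W}\|\le2\phi$. So (R3) gives $\|p(t)-p(t')\|^2=O(L^4\phi^2/\mu)=O(L\theta^2k/T^2)$. Hence

$$\|p(t)-p(t')\|\le\epsilon/K^2,\qquad\text{where }\epsilon=\theta\sqrt k/(4K).\tag{9}$$

We claim that after iteration $i$, the vector $p$ has at most $3k$ nonzero entries and $\|p-p(t_i)\|\le\epsilon$. This holds for $i=0$, since $p(0)=0$. For the induction put $t=t_i$, $\xi=p-w(p,t)/K$ and $\xi^*=p(t)-w(t)/K$. By (8) and (9), $\|(\xi-\xi^*)_W\|\le\epsilon$ for every $W$ of size at most $8k$ containing $Z(0)\cup Z(t)\cup\operatorname{supp}p$.

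Off $Z(0)\cup Z(t)$ we have $\xi_j^*<-\theta/K$. If more than $k$ such indices had $\xi_j>0$, placing $\lceil k\rceil$ of them in $W$ would give $\theta\sqrt k/K\le\epsilon$, which is false. So $\xi_+$ has at most $3k$ nonzero entries. Including its support in $W$ gives $\|\xi_+-p(t)\|\le\epsilon$, which proves the claim.

In each of the last $T$ iterations the error shrinks by the factor $1-K^{-2}$. Also (7) implies $\mu\|\Delta u\|^2\le K\|\Delta p\|^2$. Since $L\ge\log N$, the new pair is within $N^{-2}$ of $(u(1),v(1))$.

A last comparison with $(u^*,v^*)$ gives $(u(1)-u^*)^T(u(1)-\bar u)\le0$, so

$$\|u(1)-u^*\|^2+\|u(1)-\bar u\|^2\le\|\bar u-u^*\|^2.\tag{10}$$

The residual $\mu(u(1)-\bar u)$ thus has norm at most $\mu\theta\sqrt N=\theta^2\sqrt N/L$. This gives the second inequality in (6) for $\mu/2$ and $\theta/2$. The first follows from (R4) if $\theta\le8R$. If $\theta>8R$ it follows from (10), which shows that $\|\bar u-u^*\|$ never exceeds $2R\sqrt N$. ∎

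**Theorem 1:** If (2) is $L$-regular, the algorithm returns $(u^*,v^*)$.

**Proof:** After the general steps, $L/N\le\theta<2L/N$. By (6) and (5) with $W=Z\cup\{j\}$, we have $|\bar z_j-z_j^*|=O(L^3/N)\le L^4/N$ for every $j$. So the signs fixed off $F$ are correct, and $f\le2L^5$ by (R2).

The rest is a standard infeasible interior point argument (compare [9, 19]). All vectors are now restricted to $F$. Since $M_{JJ}$ is nonsingular, the linear equations in (4) say that

$$(u,v)\in t\rho(\mathbf 1,\mathbf 1)+(1-t)(u^*,v^*)+\mathcal L,$$

where $\mathcal L$ is an $f$-dimensional subspace on which $\Delta u^T\Delta v\ge0$. Put $\nu=t\rho^2$. Suppose $u,v>0$ and $\|(u_jv_j/\nu-1)_j\|\le1/4$, as holds initially. The inequality on $\mathcal L$ gives

$$t\rho\sum_j(u_j+v_j)+(1-t)(u^Tv^*+v^Tu^*)\le3f\nu.\tag{11}$$

In particular $u_j,v_j\le3f\rho$.

Scale the next Newton step by putting $a_j=\Delta u_j\sqrt{v_j/(u_j\nu)}$ and $a_j'=\Delta v_j\sqrt{u_j/(v_j\nu)}$. The Newton equations prescribe $a+a'$, and its norm is at most $0.29+O(1/L)$. By (11), the change in $t$ shifts the affine space by a vector of scaled norm $O(1/L)$. On the scaled subspace $\mathcal L$ we have $\|a\|^2+\|a'\|^2\le\|a+a'\|^2$. So the step exists, is unique, and has $\|a\|^2+\|a'\|^2\le0.09$. It preserves positivity, and the new products miss their target by the vector $\nu(a_ja_j')_j$, of norm at most $0.045\nu$. Thus the supposition persists.

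At termination, $v_j^*>0$ implies $u_j\le6f\nu N^3$ by (11). Then $u_j^2<3\nu/4\le u_jv_j$, so $u_j<v_j$. The case $u_j^*>0$ is symmetric. ∎

## 3 Results for Randomly Perturbed Problems

Fix $0<\sigma\le1/3$, $R\ge1$ and $\alpha>0$, and assume $m,n\ge\alpha N$. Let $\|\bar A\|,\|D\|\le1$, and let $\bar q=(\bar c,-\bar b)$ be arbitrary. The data of (1) are

$$A=\bar A+\sigma G/\sqrt N,\qquad q=\bar q+\sigma g,$$

where $G$ and $g$ have independent standard Gaussian entries. Let $\mathcal B$ be the event that (2) has a solution with $\|z^*\|\le R\sqrt N$.

**Theorem 2:** There are an absolute constant $a_0$ and a constant $C=C(\sigma,R,\alpha)$ with the following property. Run the algorithm with $L=\lceil C(\log N)^{a_0}\rceil$, so that it solves $O(L^{17})$ Newton systems. The probability that $\mathcal B$ occurs and the algorithm does not return the exact optimum is at most $C/N^2$.

The constant need not be known, since one can double $L$ until the output satisfies (2).

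The event $\mathcal B$ only asks that the problem be well scaled and not nearly infeasible. For example, let $\bar M$ be the unperturbed matrix. Suppose $\|\bar q\|\le\sqrt N$ and

$$\|(\bar Mu)_-\|+(\bar q^Tu)_+/\sqrt N+u^T\bar Mu\ge5\sigma\quad\text{for all unit vectors }u\ge0.$$

Except with exponentially small probability, the same expression for $(M,q)$ is at least $\sigma$. This excludes a Farkas certificate and gives $\sigma\|u^*\|\le2\|q\|$. So $\mathcal B$ holds with $R=21/\sigma$.

We prove Theorem 2 by verifying (R1)–(R4). From now on $C$ and $\gamma$ denote large and small positive constants depending only on $\sigma,R,\alpha$, and $N$ is large. An event is *negligible* if its intersection with $\mathcal B$ has probability at most $Ce^{-\gamma\log^2N}$. A statement holds *typically* if its failure is negligible. Typically $\|M\|\le4$, $\|G\|\le2\sqrt N$ and $\|g\|\le2\sqrt N$.

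### Resolvent Identities

Indices are of *type $x$* or *type $y$*. For an index set $S$ and a positive diagonal matrix $\Omega$, put $H=(M_{SS}+\Omega)^{-1}$ and $E=\operatorname{sym}M_{SS}+\Omega$. Then

$$H^TEH=HEH^T=\operatorname{sym}H,\qquad\|\Omega^{1/2}H\Omega^{1/2}\|\le1.\tag{12}$$

With $A$ and $D$ restricted to $S$, the diagonal blocks of $H$ are the symmetric matrices

$$H_{xx}=(\Omega_x+D+A^T\Omega_y^{-1}A)^{-1},\qquad H_{yy}=(\Omega_y+A(D+\Omega_x)^{-1}A^T)^{-1}.\tag{13}$$

For symmetric PSD $Y$, the trace of $\Omega(\Omega+Y)^{-1}$ increases with $\Omega$ and decreases with $Y$. So $\operatorname{tr}\Omega_xH_{xx}$ and $\operatorname{tr}\Omega_yH_{yy}$ are nondecreasing in every entry of $\Omega$. For $\Omega=\delta I$ we call these traces $d_x(S,\delta)$ and $d_y(S,\delta)$.

Compressing $M_{SS}$ to a subspace of codimension $\ell$ changes $\delta H$ by a matrix of rank at most $\ell$ and norm at most 2. It therefore changes each trace by at most $2\ell$. We will also use

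$$\det\big(M_{SS}+\operatorname{diag}(t_j)\big)=\sum_{I\subset S}\det M_{II}\prod_{j\in S\setminus I}t_j.\tag{14}$$

### The Distribution of the Optimum Solution

As in [16], we change variables from the data to the solution. On the orthant with positive set $J$, the map $z\mapsto q=z_--Mz_+$ has absolute Jacobian $\det M_{JJ}\ge0$. The images of singular orthants and of coordinate hyperplanes are null sets. For any other $q$ every solution is isolated, hence unique by convexity. So, on the event that (2) is solvable, $(A,z^*)$ has density

$$\varphi_A(A)\,\varphi_q(z_--Mz_+)\,\det M_{JJ},\tag{15}$$

where $\varphi_A$ and $\varphi_q$ are the Gaussian densities of the data.

The next lemma is the Hubbard–Stratonovich device, in the form used in [2].

**Lemma 3:** Let $\xi$ have dimension at most $2N$ and law proportional to $\exp(-\|\Phi\xi-a\|^2/2\sigma^2)\,\nu(d\xi)$, where $\|\Phi\|^2\le17$. Put $\beta=18/\sigma^2$. There is a random vector $h$ such that, given $h$, the law of $\xi$ is proportional to $\exp(h^T\xi-\beta\|\xi\|^2/2)\,\nu(d\xi)$. With probability at least $1-e^{-\gamma N}$,

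$$\|h\|\le C(\|\xi\|+\|\Phi\xi-a\|+\sqrt N).$$

**Proof:** Let $\zeta$ be an independent centered Gaussian vector with covariance $\beta I-\Phi^T\Phi/\sigma^2$. Put $h=\beta\xi-\Phi^T(\Phi\xi-a)/\sigma^2+\zeta$, and expand the joint density of $\xi$ and $h$. ∎

A probability density on $t\ge0$ proportional to $e^{at-\beta t^2/2}$ is at most $C(1+|a|)$. Indeed, it exceeds $e^{-3/2}$ times its maximum on an interval of length $1/(1+|a|+\sqrt\beta)$.

Given $A$ with $\|M\|\le4$, apply Lemma 3 to (15) with $\xi=(u^*,v^*)$ and $\Phi=(-M,\ I)$. Typically $\|h\|\le C\sqrt N$, and we only condition on pairs $(A,h)$ satisfying these two bounds. Given $(A,h)$,

$$\mathbf P(J)\ \propto\ \det M_{JJ}\prod_{j\in J}\omega_j,\tag{16}$$

where $\omega_j$ is a positive continuous function of the two entries of $h$ belonging to $j$. Given $J$ as well, the $|z_j^*|$ are independent, with densities of the form above.

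Choose a constant $\kappa\ge1$ so large that the set $O=\{j:1/\kappa\le\omega_j\le\kappa\}$ omits at most $\alpha N/4$ indices. Write $O_x$ and $O_y$ for its parts of each type.

**Lemma 4:** The probability that $\mathcal B$ occurs and (R1) fails is at most $C/N^2$. Typically (R2) holds with $\log^3N$ in place of $L$, and $|O_x\setminus J|,|O_y\setminus J|\ge\gamma N$.

**Proof:** Given $(A,h,J)$, the events $|z_j^*|\le t$ are independent, and their probabilities sum to at most $CtN$. Taking $t=N^{-3}$ gives (R1). Chernoff's bound at dyadic values of $t$ gives (R2).

Take $S=\{1,\dots,N\}$ and $\Omega=\operatorname{diag}(1/\omega_j)$. Let $Y$ be the $O_x$ block of $\Omega^{1/2}H\Omega^{1/2}$. It is symmetric, with eigenvalues in $[0,1]$. By (14) and (16),

$$\mathbf E\,2^{-|O_x\setminus J|}=\det(I-Y/2)\le e^{-\operatorname{tr}Y/2}.$$

Consider the vectors supported on $O_x$ and annihilated by the rows of $A$ outside $O_y$. They form a space of dimension at least $3\alpha N/4$. By (13), each unit vector $e$ in it has $e^TH_{xx}^{-1}e\le18\kappa$, and so $e^TH_{xx}e\ge1/(18\kappa)$. Summing over an orthonormal basis gives $\operatorname{tr}Y\ge\gamma N$. Markov's inequality finishes type $x$. For type $y$ use $H_{yy}^{-1}\preceq\Omega_y+A\Omega_x^{-1}A^T$ in the same way. ∎

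### The Spectrum of the Optimal Basis

Large traces prevent approximate null vectors from concentrating in a small subspace. The use of Schur complements and (12) for this purpose comes from random matrix theory [7]. Here we must also handle the determinant in (15).

**Lemma 5:** Let $S$ be an index set determined by $z^*$. Let $V\subset\mathbf R^S$ be the sum of a subspace of type $x$ and one of type $y$, determined by $z^*$ and the entries of $M$ outside $M_{SS}$. Let $P$ project $\mathbf R^S$ onto $V^\perp$. Fix $1/N\le\delta\le1$, a constant $0<\eta<1/e$, and numbers $\ell$ and $d\ge1$ with $\dim V\le\ell\le d/4$.

Outside an event of probability at most $N^{2\ell}(e\eta)^{d/8}$, the following holds. If $\mathcal B$ occurs, $\|M\|\le4$, and $d_x(S,\delta),d_y(S,\delta)\ge d$, then for all $\Delta\in\mathbf R^S$,

$$\|(I-P)\Delta\|^2\le\frac{C\delta N}{\eta d}\big(\delta\|\Delta\|^2+\Delta^TM_{SS}\Delta+\delta^{-1}\|PM_{SS}\Delta\|^2\big).\tag{17}$$

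**Proof:** Condition on $z^*$. The first two factors of (15) form a Gaussian density in $A$, with precision at most $(N+\|z^*\|^2)/\sigma^2$. Its covariance is therefore at least $s^2I$, where $s^2=\sigma^2/(2R^2N)$. So we may write $A=A'+sG'$, where $G'$ is standard Gaussian and independent of $A'$ before the law is weighted by $\det M_{JJ}$.

Condition on $A'$ and on all of $G'$ except the blocks linking $V$ to $V^\perp$. These blocks perturb $M$ by a matrix of rank at most $2\ell$. So the weight is a nonnegative polynomial $\pi$ of degree at most $2\ell$ in them. Gaussian hypercontractivity [8] gives $\|\pi\|_4\le3^\ell\|\pi\|_2$, and Hölder's inequality then gives $\|\pi\|_2\le9^\ell\|\pi\|_1$. Hence an event of unweighted probability $\epsilon$ has weighted probability at most $9^\ell\sqrt\epsilon$.

Let $H$ be the inverse of $P(M_{SS}+\delta I)P$ on $V^\perp$. It is now fixed, and we may assume that both of its partial traces are at least $d/(2\delta)$. With $E=\operatorname{sym}M_{SS}+\delta I$, define

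$$\Psi\xi=E^{1/2}(\xi-HPM_{SS}\xi),\qquad\xi\in V.$$

For a unit vector $\xi$, the random part of $PM_{SS}\xi$ in the unweighted law is $s(\|\xi_y\|g_x,\|\xi_x\|g_y)$, with $(g_x,g_y)$ standard Gaussian on $V^\perp$. By (12), the covariance $\Sigma$ of $\Psi\xi$ has norm at most $s^2/\delta$ and trace at least $s^2d/(2\delta)$. Whatever the mean, concavity of the logarithm gives

$$\mathbf E\,e^{-\lambda\|\Psi\xi\|^2}\le\det(I+2\lambda\Sigma)^{-1/2}\le(1+2\lambda s^2/\delta)^{-d/4}.$$

Taking $\lambda=\delta/(2\eta s^2)$ yields

$$\mathbf P\big(\|\Psi\xi\|^2\le\eta s^2d/(2\delta)\big)\le(e\eta)^{d/4}.$$

When $\|M\|\le4$ we have $\|\Psi\|\le12N$. Use an $N^{-3}$-net of the unit sphere of $V$, of size at most $(3N^3)^\ell$, and restore the weight. Outside an event of the stated probability we get

$$\|\xi\|^2\le\frac{C\delta N}{\eta d}\|\Psi\xi\|^2\qquad(\xi\in V).$$

Finally, put $\xi=(I-P)\Delta$ and $\phi=P(M_{SS}+\delta I)\Delta$. Then $\Psi\xi=E^{1/2}\Delta-E^{1/2}H\phi$, and $\|E^{1/2}H\phi\|^2=\phi^TH\phi\le\|\phi\|^2/\delta$. This gives (17). ∎

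**Theorem 3:** For each $\delta$ with $(\log^2N)/N\le\delta\le\gamma/\log N$, typically

$$d_x(J,\delta),\ d_y(J,\delta)\ \ge\ \gamma\,\delta N/\log N.$$

For a linear program these traces equal $\sum_i\delta^2/(\delta^2+s_i^2)$, where the $s_i$ are the singular values of the optimal square submatrix of $A$.

The proof adds a few random indices to $J$ and asks which indices were added. The conditional law of the answer is determinantal, and its mean size is a resolvent trace. Sparse random side information is used for other purposes in [12].

**Proof:** Let $U^+$ contain each index with probability $\kappa\delta$, independently of everything else. Form $U$ by keeping each $j\in(U^+\cap O)\setminus J$ with probability $\omega_j/\kappa$. Put $J'=J\cup U$. By Lemma 4 and Chernoff's bound there is $d=\gamma\delta N$ such that typically

$$|U^+|\le2\kappa\delta N,\qquad|U_x|,|U_y|\ge4d.$$

*The traces of $J'$.* Given $(A,h)$, the probability of the pair $(J,U)$ is proportional to

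$$\det M_{JJ}\ \delta^{|U|}\prod_{j\in J'}\omega_j\prod_{j\in O\setminus J'}(1-\delta\omega_j).$$

Given $J'$ as well, the law of $U\subset J'\cap O$ is therefore proportional to $\delta^{|U|}\det M_{J'\setminus U,J'\setminus U}$. Let $\Omega$ equal $\delta$ on $J'\cap O$ and zero on the rest of $J'$. By (14), $M_{J'J'}+\Omega$ is nonsingular. Let $Y$ be the $J'\cap O_x$ block of $\delta(M_{J'J'}+\Omega)^{-1}$. Then

$$\mathbf E\big(2^{|U_x|}\mid A,h,J'\big)=\det(I+Y)\le e^{\operatorname{tr}Y}\le e^{d_x(J',\delta)}.$$

Here we used the symmetry and monotonicity following from (13), extended by continuity. So the probability that $|U_x|\ge4d$ and $d_x(J',\delta)<d$ is at most $(e/16)^d$. The same holds for type $y$. Thus typically both traces of $J'$ are at least $d$.

*The resolvent on $U$.* Condition on $U^+$. Apply Lemma 5 with $S=J\cup U_1$ and $V=\mathbf R^{U_2}$, for all $U_2\subset U_1\subset U^+$ with $|U_2|\le d/\log N$. The total failure probability is at most

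$$3^{2\kappa\delta N}e^{2d}(e\eta)^{d/8},$$

which is below $e^{-d}$ for a small constant $\eta$.

Let $H'=(M_{J'J'}+\delta I)^{-1}$ and take $U_1=U$. For $\xi$ supported on $U_2$, put $\Delta=H'\xi$. Then (17) gives $\|\Delta_{U_2}\|^2\le C\xi^T\Delta$, so $\|H'_{U_2U_2}\|\le C$. Split $U$ into $O(\log N)$ parts, any two of which form such a set $U_2$. We obtain $\|H'_{UU}\|\le C\log N$.

*Removing $U$.* Let $H=(M_{JJ}+\delta I)^{-1}$, and let $\Pi$ project onto type $x$. Block inversion gives

$$H'_{JJ}=H+HM_{JU}H'_{UU}M_{UJ}H.$$

Hence, typically,

$$d\le d_x(J,\delta)+C\delta\log N\,\big(|U|+\|\Pi HM_{JU}\|_F\|M_{UJ}H\Pi\|_F\big).\tag{18}$$

By (12), $\|H\Pi\|_F^2$ and $\|\Pi H\|_F^2$ are at most $d_x(J,\delta)/\delta^2$. Each index enters $U$ with probability at most $\kappa\delta$. So, given $(A,z^*,h)$, the square of each Frobenius norm in (18) has mean at most $16\kappa\,d_x(J,\delta)/\delta$. With conditional probability at least $1/2$, both squares are at most four times this bound. In that case (18) gives

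$$\gamma\delta N\le C\log N\,\big(d_x(J,\delta)+\delta^2N\big).$$

This inequality depends only on $(A,z^*)$. Its failure thus has at most twice the probability of a negligible event. For $\delta\le\gamma/\log N$ it gives the assertion. Type $y$ is identical. ∎

**Lemma 6:** Typically (R3) holds with $\Lambda=C\log^5N$ in place of $L$.

**Proof:** Up to a factor 2 we may take $\delta=k/N$ with $k$ an integer. Put $\delta'=\delta\log^3N$. If $\delta'>\gamma/\log N$, then (R3) holds because its left side is at most $17\|\Delta\|^2$.

Otherwise Theorem 3 applies. For all $|W|\le k$, both traces of $J\cup W$ and of $J\setminus W$ at $\delta'$ are then at least $d=\gamma k\log^2N$. For each $W$ we use Lemma 5 twice, with $\ell=4k$ and $\eta=e^{-2}$. The total failure probability $N^{O(k)}e^{-d/8}$ is negligible. Let $X$ denote the bracket in (R3) with $\delta'$ in place of $\delta$.

First take $S=J\cup W$ and $V=\mathbf R^W$. This gives $\|\Delta_W\|^2\le CX\log N$.

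Next take $S=J\setminus W$, and let $V$ be spanned by the $x$ and $y$ parts of the columns of $M_{SW}$ and $M_{WS}^T$. Then

$$PM_{SS}\Delta_S=P(M\Delta)_S,\qquad\Delta_S^TM_{SS}\Delta_S\le2\Delta^TM\Delta+2\|\Delta_W\|^2.$$

So $\|(I-P)\Delta_S\|^2\le CX\log^2N$. Finally $\|(M\Delta)_W\|\le4\|\Delta_W\|+4\|(I-P)\Delta_S\|$. Returning from $\delta'$ to $\delta$ costs a factor $\log^3N$. ∎

### The Error Bound

Assume (R2) and (R3) with $\Lambda$ in place of $L$. Let $\theta\in[\Lambda^2/N,16R]$ be a power of 2, and put $\tau=\theta/\Lambda^2$. Let $\mathcal H\subset\mathbf R^J$ be spanned by the left singular vectors of $M_{JJ}$ with singular value at most $\tau$.

Put $H=(M_{JJ}+\tau I)^{-1}$. Applying (R3) to the $j$th column of $H$, with $W=\{j\}$ and $\delta=\tau$, gives $H_{jj}\le2\Lambda$. So by (12),

$$\dim\mathcal H\le4\tau^2\|H\|_F^2\le4\tau\operatorname{tr}H\le8\theta N/\Lambda.\tag{19}$$

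For $|S|\le2\theta N/\Lambda$ define

$$V_S=\{\Delta\text{ supported on }J\cup S:\ (M\Delta)_J\in\mathcal H+\mathbf R^{S\cap J}\}.$$

Since $M_{JJ}$ is nonsingular, $\dim V_S\le10\theta N/\Lambda$.

**Lemma 7:** Typically, for all such $\theta$ and $S$, and all $\Delta\in V_S$ with $\theta\sqrt N/16\le\|\Delta\|\le2\theta\sqrt N$, at least $\gamma\theta N$ indices $j\notin J$ satisfy $v_j^*\le\theta$ and $(M\Delta)_j\le-2\theta$.

**Proof:** Fix $\theta$ and $S$. Condition on $J$, $M_{J\cup S,J\cup S}$ and $q_{J\cup S}$. This determines $u^*$ and $V_S$. We may assume that (19) holds, that $\|u^*\|$ and $\|\bar Mu^*+\bar q\|$ are at most $C\sqrt N$, and that $\gamma N$ indices of each type lie outside $J$. These typical properties depend only on the conditioned data.

The rows $(M_{j,J\cup S},q_j)$ with $j\notin J\cup S$ involve disjoint sets of random entries. They are therefore independent, and each has its original Gaussian law conditioned on $v_j^*>0$.

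Fix $\Delta$ as in the statement. One of its two parts has norm at least $\theta\sqrt N/32$. By Markov's inequality, at least $\gamma N$ indices $j\notin J\cup S$ of the other type satisfy

$$|(\bar Mu^*+\bar q)_j|\le C,\qquad|(\bar M\Delta)_j|\le C\theta.$$

For these $j$, before conditioning on $v_j^*>0$, the pair $(v_j^*,(M\Delta)_j/\theta)$ is Gaussian with bounded mean. Its covariance lies between $\gamma I$ and $CI$, because $q_j$ has independent noise. So its density is at least $\gamma$ on $[0,16R]\times[-4,-3]$. Hence $0<v_j^*\le\theta$ and $(M\Delta)_j\le-3\theta$ hold together with probability at least $\gamma\theta$, and the conditioning only increases this. By Chernoff's bound, at least $\gamma\theta N$ indices have both properties, except with probability $e^{-\gamma\theta N}$.

Take a $\theta/4$-net of the admissible $\Delta$. Moving to a net point changes each $(M\Delta)_j$ by at most $\theta$. The number of sets $S$ and net points is $\exp(O(\theta N\log N/\Lambda))=e^{o(\theta N)}$. A union bound completes the proof. ∎

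**Lemma 8:** Typically (R4) holds with $L=C\Lambda^{a_1}$, where $a_1$ is an absolute constant.

**Proof:** Rounding $\theta$ up, it suffices to prove the conclusion with $\theta\sqrt N/8$ for the values of $\theta$ above. The sign $\lesssim$ hides factors $C\Lambda^{O(1)}$ that do not involve $L$.

Let $\Delta=u-u^*$, and put $p_j=v_j$ on $J$ and $p_j=u_j$ off $J$. Then

$$\sum_jp_j|z_j^*|=-\Delta^T(v-v^*)\le\|\Delta\|\|r\|\le\theta^3N/L.$$

Let $S_1=\{j:|z_j^*|\le\tau\}$, so that $|S_1|\le\theta N/\Lambda$. The entries of $p$ off $S_1$ sum to at most $\Lambda^2\theta^2N/L$. Form $S$ by adding to $S_1$ the indices of the $\lfloor\theta N/\Lambda\rfloor$ largest of these entries. The restriction $p'$ of $p$ to the complement of $S$ then has

$$\|p'\|\lesssim\theta^{3/2}\sqrt N/L.$$

Let $W=Z\cup\{j:|z_j^*|\le\theta\}$, with $Z$ as in Lemma 1. It contains the support of $p$. Lemma 1, applied with $\Lambda$, gives $|W|\le\delta N$ for $\delta=2\Lambda^2\theta$.

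Define $\Delta'$ by $\Delta_j'=p_j'$ off $J$ and $((M+\delta I)\Delta')_j=p_j'$ on $J$. Put $X=\Delta'^T(M+\delta I)\Delta'$. By (R3), $\|\Delta'_W\|^2+\|(M\Delta')_W\|^2\le2\Lambda X$. The $j$th term of the inner product $X$ has the factor $p_j'$. So $X\lesssim\|p'\|\sqrt X$, that is, $X\lesssim\|p'\|^2$. Consequently

$$\|\Delta'\|\lesssim\theta\sqrt N/L,\qquad\|(M\Delta')_W\|\lesssim\theta^{3/2}\sqrt N/L.\tag{20}$$

The vector $\Delta-\Delta'$ is supported on $J\cup S$. On $J\setminus S$, its image under $M$ agrees with $\phi=(\delta\Delta'-r)_J$, and $\|\phi\|\lesssim\theta^2\sqrt N/L$. Let $\Delta''$ be supported on $J$, with $(M\Delta'')_J$ equal to the component of $\phi$ orthogonal to $\mathcal H$. Then $\|\Delta''\|\le\|\phi\|/\tau$ and $\Delta''^TM\Delta''\le\|\phi\|^2/\tau$. By (R3), $\Delta''$ also satisfies (20). Moreover $\Delta-\Delta'-\Delta''\in V_S$.

Suppose $\|\Delta\|>\theta\sqrt N/8$. For large $C$ and $a_1$, Lemma 7 applies to $\Delta-\Delta'-\Delta''$. The $\gamma\theta N$ indices that it supplies lie in $W$. At each of them, $v_j=v_j^*+(M\Delta)_j+r_j\ge0$ forces $(M\Delta'+M\Delta''+r)_j\ge\theta$. So (20) gives

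$$\theta^{3/2}\sqrt{\gamma N}\lesssim\theta^{3/2}\sqrt N/L,$$

which is false for large $C$ and $a_1$. ∎

Lemmas 4, 6 and 8 show that, outside an event of probability at most $C/N^2$, the event $\mathcal B$ implies $L$-regularity. Theorem 2 now follows from Theorem 1. ∎

## 4 Nearest Point Problems in Simplicial Cones

The main problem of [1] is to minimize $\|a-Q\lambda\|$ over $\lambda\ge0$, where $Q$ is square of order $n$. This is (2) with $N=n$, $u=\lambda$, $M=Q^TQ$ and $q=-Q^Ta$. Let

$$Q=\bar Q+\sigma G/\sqrt n,\qquad a=\bar a+\sigma g,$$

where $\|\bar Q\|\le1$ and $\bar a$ is arbitrary. Define $\mathcal B$ as before.

**Theorem 4:** For fixed $0<\sigma\le1/3$ and $R\ge1$, the statement of Theorem 2 holds for this problem, with $C=C(\sigma,R)$.

**Proof:** Typically $\|Q\|\le2$, and $M$ is almost surely positive definite.

*Many constraints are active.* Fix $Q$ with $\|Q\|\le2$ and a set $S$ with $|S|\ge n/2$. The least squares coefficients of $a$ on the columns in $S$ are Gaussian, with covariance at least $\sigma^2I/4$. So they equal $\lambda'+\sigma g'/2$, with $g'$ standard Gaussian and independent of $\lambda'$. If their norm is at most $R\sqrt n$ and $\|g'\|\le2\sqrt n$, then $\|\lambda'\|\le2R\sqrt n$. At least $n/4$ entries of $\lambda'$ are then at most $4R$.

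Hence the coefficients are nonnegative and of norm at most $R\sqrt n$ with probability at most $e^{-\gamma n}$. A union bound over sets with small complement shows that typically $|J|\le(1-\gamma_0)n$, for a constant $\gamma_0>0$.

*Large faces are well conditioned.* For a unit vector $\Delta$ we have $\mathbf P(\|Q\Delta\|\le3\eta)\le(C\eta)^n$. Use $\eta$-nets and a union bound over supports, with $\eta$ a small constant. Typically

$$\|Q\Delta\|\ge\eta\|\Delta\|\quad\text{whenever }|\operatorname{supp}\Delta|\le(1-\gamma_0/4)n.\tag{21}$$

Similarly, $a$ lies within $\eta\sqrt n$ of the span of a given set of at most $(1-\gamma_0)n$ columns with probability at most $(C\eta)^{\gamma_0n}$. So typically $\varrho=a-Q\lambda^*$ has norm at least $\eta\sqrt n$.

*Properties (R1) and (R2).* Given $J$, $a$ and the columns in $J$, the remaining $v_j^*$ are independent Gaussians conditioned to be positive. Before truncation, their standard deviation is $s=\sigma\|\varrho\|/\sqrt n\ge\gamma$, and their means $m_j$ satisfy $\sum|m_j|/s\le n/\sigma$. Their densities are bounded by the numbers $C(1+|m_j|/s)/s$, whose sum is at most $Cn$.

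Given instead $Q$, $J$ and $\varrho$, the vector $\lambda_J^*$ is Gaussian conditioned to be positive. Lemma 3 applies, with $\Phi$ formed by the columns of $Q$ in $J$. The first paragraph of the proof of Lemma 4 now applies to both groups of indices. It gives (R1), and (R2) with $\Lambda=C\log^3n$.

*Property (R3).* For $\delta\le\gamma_0/2$ it follows from (21). For larger $\delta$ it follows from $\|M\|\le4$.

*Property (R4).* Put $\Delta=u-u^*$ and $I=\{j\notin J:v_j^*>\gamma_0/(2\Lambda)\}$. By (R2), $|I|\ge\gamma_0n/2$. Complementarity gives

$$\|Q\Delta\|^2+\sum_{j\in I}v_j^*\Delta_j\le\|r\|\|\Delta\|,$$

and $\Delta_I\ge0$. Let $\Delta'$ be $\Delta_I$ with its $\lfloor\gamma_0n/4\rfloor$ largest entries set to zero. Then

$$\|\Delta'\|\le C\Lambda\|r\|\|\Delta\|/\sqrt n\le C\Lambda\|\Delta\|/L.$$

For $L\ge C\Lambda$, applying (21) to $\Delta-\Delta'$ gives $\|Q\Delta\|\ge\eta\|\Delta\|/2$. So $\|\Delta\|\le C\|r\|\le\theta\sqrt n/4$. Theorem 1 completes the proof. ∎

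## 5 References

1. K.S. Al-Sultan and K.G. Murty, "Exterior Point Algorithms for Nearest Points and Convex Quadratic Programs," *Mathematical Programming*, 57 (1992) 145-161.
2. R. Bauerschmidt and T. Bodineau, "A Very Simple Proof of the LSI for High Temperature Spin Systems," *Journal of Functional Analysis*, 276 (2019) 2582-2588.
3. D. Cortild and C. Cartis, "From Worst-Case to Smoothed Complexity in Continuous Optimization," arXiv:2611.14282 (2026).
4. R.W. Cottle, J.-S. Pang, and R.E. Stone, *The Linear Complementarity Problem*, (Academic Press, Boston, 1992).
5. M. Dereziński, M.W. Mahoney, R.A. Meyer, and C. Musco, "From Smoothed Analysis to Backward Error: The Power of Adaptive Perturbations," arXiv:2611.18545 (2026).
6. J. Dunagan, D.A. Spielman, and S.-H. Teng, "Smoothed Analysis of Condition Numbers and Complexity Implications for Linear Programming," *Mathematical Programming*, 126 (2011) 315-350.
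7. L. Erdős, B. Schlein, and H.-T. Yau, "Local Semicircle Law and Complete Delocalization for Wigner Random Matrices," *Communications in Mathematical Physics*, 287 (2009) 641-655.
8. S. Janson, *Gaussian Hilbert Spaces*, (Cambridge University Press, 1997), Chapter 5.
9. M. Kojima, S. Mizuno, and A. Yoshise, "A Polynomial-Time Algorithm for a Class of Linear Complementarity Problems," *Mathematical Programming*, 44 (1989) 1-26.
10. Y.T. Lee and A. Sidford, "Path Finding Methods for Linear Programming," *Proceedings of FOCS* (2014) 424-433.
11. S. Mizuno, M.J. Todd, and Y. Ye, "On Adaptive-Step Primal-Dual Interior-Point Algorithms for Linear Programming," *Mathematics of Operations Research*, 18 (1993) 964-981.
12. A. Montanari, "Estimating Random Variables from Random Sparse Observations," *European Transactions on Telecommunications*, 19 (2008) 385-403.
13. J. Renegar, "A Polynomial-Time Algorithm, Based on Newton's Method, for Linear Programming," *Mathematical Programming*, 40 (1988) 59-93.
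14. R.T. Rockafellar, "Augmented Lagrangians and Applications of the Proximal Point Algorithm in Convex Programming," *Mathematics of Operations Research*, 1 (1976) 97-116.
15. D.A. Spielman and S.-H. Teng, "Smoothed Analysis of Termination of Linear Programming Algorithms," *Mathematical Programming*, 97 (2003) 375-404.
16. D.A. Spielman and S.-H. Teng, "Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time," *Journal of the ACM*, 51 (2004) 385-463.
17. L. Xiao and T. Zhang, "A Proximal-Gradient Homotopy Method for the Sparse Least-Squares Problem," *SIAM Journal on Optimization*, 23 (2013) 1062-1091.
18. Y. Ye, "Toward Probabilistic Analysis of Interior-Point Algorithms for Linear Programming," *Mathematics of Operations Research*, 19 (1994) 38-52.
19. Y. Zhang, "On the Convergence of a Class of Infeasible Interior-Point Methods for the Horizontal Linear Complementarity Problem," *SIAM Journal on Optimization*, 4 (1994) 208-227.
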